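\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\ten}{\otimes}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\allowdisplaybreaks

\title{Holevo Superadditivity That Survives Heralded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every large $d$ we construct a quantum channel with $d$-dimensional output and Holevo information $O(1/\log d)$ whose superadditivity withstands heavy loss. If each use succeeds with probability $\la$ and is otherwise erased, the classical capacity per success is still at least $\frac14\log d-\log\frac1\la-O(\log\log d)$. Thus superadditivity, measured against the number of output qubits, is not monogamous. A second family has Holevo information $d^{-1+o(1)}$ for one use and at least one bit for two, and stays strictly superadditive down to $\la=d^{-1+o(1)}$. The gain comes from the exchange symmetry of fermions shared among the channel uses. The constructions are probabilistic, and their inputs are much larger than their outputs.
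\end{abstract}

\maketitle

\section{Introduction}
The classical capacity $C(\Phi)$ of a quantum channel is the regularization of its Holevo information $\chi(\Phi)$ \cite{Hol,SW}. Hastings showed that entangled inputs can make $C(\Phi)$ larger than $\chi(\Phi)$ \cite{Has}. The two-use gap was later raised to almost one bit \cite{BCN}, and is now known to be unbounded. Wang obtained a gap proportional to the number of output qubits, as well as channels with $\chi\to0$ and $C\to\infty$ \cite{Wang}; see also \cite{SG}. In these examples the channel uses are entangled in pairs. Such a gain is fragile, since losing one member of a pair destroys it.

Gao, Junge and LaRacuente proposed that this fragility is a general consequence of the monogamy of entanglement \cite{GJL}. They studied the \emph{generalized erasure channel} $Z_\la(\Phi)$, which applies $\Phi$ with probability $\la$ and otherwise reports a failure, and its capacity per success
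\[
C^{PS}_\la(\Phi)=\frac1\la\, C(Z_\la(\Phi)),
\]
called the \emph{post-selected capacity}. The sender does not know which uses will succeed and has to spread her entanglement over all of them. If $\Phi$ has output dimension $d$, a surviving output then shares only $O(\la\log d)$ squashed entanglement with the other survivors. They conjectured that a flagged channel dominated by a strongly additive branch is close to additive, and gave the estimate
\begin{equation}\label{eq:gjl}
C^{PS}_\la(\Phi)\le\chi(\Phi)+O\Big(d\,(\la\log d)^{1/4}\log\frac1\la\Big).
\end{equation}

The two scales here are exponentially far apart. The entanglement is small once $\la\ll1/\log d$, whereas the error in \eqref{eq:gjl} is small only for $\la\ll d^{-4}$. The factor $d$ enters when squashed entanglement is converted into trace distance. If superadditivity were itself monogamous, as suggested in \cite[Section 7]{GJL}, this factor would be an artifact of the conversion. A weak form of that expectation is the following.

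\begin{question}
Is there a function $\eps(\la)$, tending to $0$ with $\la$, such that $C^{PS}_\la(\Phi)\le\chi(\Phi)+\eps(\la)\log d$ for every $d$ and every channel $\Phi$ with output dimension $d$?
\end{question}

Codes entangled only within blocks of $n$ uses obey this inequality with $\eps(\la)=(n-1)\la$ (Proposition \ref{prop:block}). No two-use violation, however large, can therefore decide the question. We answer it in the negative, using a form of superadditivity in which every channel use helps every other one.

\subsection{Main contributions}
Logarithms are natural, all spaces are finite dimensional, and $K$ denotes a universal constant that may change between statements.

\begin{theorem}\label{thm:erasure}
For every sufficiently large $d$ there is a channel $\Phi$, with output dimension $d$ and $O(\sqrt d\,\log^8d)$ input qubits, such that $\chi(\Phi)\le K/\log d$ and, for all $0<\la\le1$,
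\[
C^{PS}_\la(\Phi)\ \ge\ \frac14\log d-\log\frac1\la-7\log\log d-2 .
\]
\end{theorem}

With product inputs this channel is almost useless. With entangled inputs, each surviving use carries asymptotically at least a quarter of the information of a noiseless one, as long as $\la=d^{-o(1)}$. A constant fraction remains at $\la=d^{-\alpha}$ for every $\alpha<1/4$. In particular, a positive power of $d$ cannot be avoided in \eqref{eq:gjl}. There is no conflict with near-additivity for fixed $d$ and $\la\to0$.

Behind Theorem \ref{thm:erasure} is an estimate for the \emph{heralded channel} $Z^n_k(\Phi)$ of \cite{GJL}, in which a uniformly random set of exactly $k$ out of $n$ uses succeeds.

\begin{theorem}\label{thm:herald}
For all integers $N,d$ with $2\le N\le d^{1/4}$ there is a channel $\Phi$ with output dimension $d$ such that, for all $k\le n\le N$,
\[
\chi(\Phi)\le K(\log d)^{9/5}\Big(\frac N{d^{1/4}}\Big)^{2/5},
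\qquad
\chi(Z^n_k(\Phi))\ge\log k!-\frac{k^2}{2d}.
\]
\end{theorem}

The lower bound does not depend on $n$, so it is unaffected by hiding the $k$ successes among many failures. When $N$ is smaller, the one-use Holevo information can be made far smaller.

\begin{theorem}\label{thm:threshold}
For all integers $2\le N\le d$ there is a channel $\Phi$ with output dimension $d$ such that, for all $k\le n\le N$,
\[
\chi(\Phi)\le\frac1d\exp\big(K\sqrt{\log N\log d}\,\big),
\qquad
\chi(Z^n_k(\Phi))\ge\log k! .
\]
For $N=2$, this channel satisfies $\chi(Z_\la(\Phi)^{\ten2})>2\chi(Z_\la(\Phi))$ whenever $3d^{-1}\exp(K\sqrt{\log d})\le\la\le1$.
\end{theorem}

Hence $C(\Phi)/\chi(\Phi)$ can be as large as $d^{1-o(1)}$. The corresponding lower bounds in \cite{Wang} are of order $\log d$.

The idea is as follows. Take the totally antisymmetric state of $Nq$ fermions in $Nq$ modes, and feed $q$ fermions to each of $N$ channel uses. Do this for $r$ species, and let the channel output one fermion of each species. Any $k$ outputs then lie in the symmetric or antisymmetric subspace, which saves about $\log k!$ of entropy. So far there is no violation, because a single output can also be far from maximally mixed. We repair this by applying a random linear map $G$ from the output space to a much smaller space $\CC^d$. Since $G^{\ten k}$ commutes with permutations, the saving of $\log k!$ is preserved. On the other hand, for $r\ge2$ the Pauli principle makes every output so mixed that a single $G$ flattens all of them.

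Several ingredients have a history. Antisymmetric states are the standard obstruction to monogamy of entanglement measures \cite{CSW,Lan}. Antisymmetric subspaces give two-use violations for R\'enyi entropies of order $p>2$ \cite{GHP}. Concentration arguments in the style of Dvoretzky's theorem were applied to Hastings's example in \cite{ASW}, and we use Shor's covariant extension \cite{Shor} to pass from entropy to Holevo information. The new step is to compress the output while keeping its exchange symmetry. Our channels are composed with the ordinary tensor product, so the effect differs from the nonadditivity caused by parity superselection in \cite{Salek}.

Section \ref{sec:prelim} collects notation and quoted results. Section \ref{sec:compress} develops the main tool, random compression of a channel output. Theorems \ref{thm:herald} and \ref{thm:threshold} are proved in Section \ref{sec:holevo}, and Theorem \ref{thm:erasure} in Section \ref{sec:erasure}. Section \ref{sec:other} gives consequences for monogamy and for entangled blocksize, and Section \ref{sec:discussion} discusses what remains open.

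\section{Preliminary}\label{sec:prelim}
\subsection{Channel and capacity}
We write $S$ for the von Neumann entropy, $\|\cdot\|$ for the operator or vector norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The Holevo information $\chi(\Phi)$ is the supremum of $I(X;B)$ over classical-quantum inputs $\sum_xp_x\ket x\bra x\ten\rho_x$, and $C(\Phi)=\sup_n\chi(\Phi^{\ten n})/n$.

Let $\Theta$ be a channel with a fixed output state. As in \cite{GJL}, put
\begin{align*}
Z_\la(\Phi)(\rho)&=\la\,\Phi(\rho)\ten\ket0\bra0+(1-\la)\,\Theta(\rho)\ten\ket1\bra1,\\
Z^n_k(\Phi)(\rho)&=\binom nk^{-1}\sum_{R\subseteq[n],\,|R|=k}(\Phi^R\ten\Theta^{R^c})(\rho)\ten\ket R\bra R .
\end{align*}
Given a classical-quantum input to $\Phi^{\ten n}$, let $B_R$ denote the outputs with index in $R$. The set of successes is independent of $X$, so
\begin{equation}\label{eq:average}
\chi(Z^n_k(\Phi))=\sup\,\EE_{|R|=k}\,I(X;B_R),\qquad
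\chi(Z_\la(\Phi)^{\ten n})=\sup\,\EE_{R\sim\la}\,I(X;B_R).
\end{equation}
The suprema are over inputs, and $R\sim\la$ contains each index independently with probability $\la$. In particular $\chi(Z_\la(\Phi))=\la\chi(\Phi)$.

\subsection{Fermions}
Let $F_q=\bigwedge^q\CC^D$ be the antisymmetric subspace of $(\CC^D)^{\ten q}$. The annihilation operators $c_u:F_q\to F_{q-1}$, $u\in[D]$, are $c_u=\sqrt q\,\bra u\ten1$. They satisfy
\[
c_uc_v^*=\delta_{uv}-c_v^*c_u,\qquad \sum_uc_u^*c_u=q\ \text{ on }F_q .
\]
We use the following theorem of Christiansen \cite[Theorem 1]{Chr}. For a unit vector $\psi$ of $p$ fermions in any number of modes, the matrix $\Gamma$ with entries $\Gamma_{uv,u'v'}=\langle\psi,c_{u'}^*c_{v'}^*c_vc_u\psi\rangle$ satisfies
\begin{equation}\label{eq:chr}
\|\Gamma\|_2\le\sqrt5\,p .
\end{equation}

\subsection{Gaussian matrices}
A \emph{Gaussian matrix} has independent standard complex Gaussian entries, with $\EE|g|^2=1$. If $H$ is a Gaussian matrix and $\mathcal G$ is a closed set with $\PP(H\in\mathcal G)\ge1/2$, the Gaussian isoperimetric inequality \cite{Led} gives
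\begin{equation}\label{eq:iso}
\PP\Big(\min_{H'\in\mathcal G}\|H-H'\|_2>t\Big)\le e^{-t^2}.
\end{equation}
We also use the volume bound for nets: any subset of the unit ball of an $n$-dimensional real normed space contains a $\delta$-net with at most $(1+2/\delta)^n$ points.

\section{Random Compression}\label{sec:compress}
Throughout this section $V=\sum_{j=1}^M\ket j\ten V_j$ is an isometry from $A_0$ into $\CC^M\ten E$, with $\dim A_0\ge2$. For a unit vector $f\in A_0$, let $\gamma_f=\tr_E\ket{Vf}\bra{Vf}$ be the output state. Fix numbers
\[
\tau\ge\max\Big\{1,\Big\|\sum_jV_jV_j^*\Big\|\Big\},\qquad L\ge\tau\log(2\dim A_0),
\]
so that $L>1$. Put $\beta=\max_f\|\gamma_f\|$ and $\eta=\max_f\|\gamma_f\|_2$. The next theorem says that the output can be made almost maximally mixed in any dimension $d$ well between $L$ and $\eta^{-2}$.

\begin{theorem}\label{thm:compress}
Let $d\ge256L$. There is a linear map $G:\CC^M\to\CC^d$ such that $(G\ten1)V$ is injective and all the states $\rho_f=G\gamma_fG^*/\tr(G\gamma_fG^*)$ satisfy
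\begin{enumerate}
\item[i)] $\log d-S(\rho_f)\le K(\log d)^2\,(L/d+\beta d)$,
\item[ii)] $\log d-S(\rho_f)\le K(\log d)^{7/5}\,(L/d+\eta\sqrt d)^{2/5}$.
\end{enumerate}
\end{theorem}

In our application $\dim A_0$ is far too large for a union bound over $f$. We control all $f$ at once by an operator norm estimate, and take a union bound only over subspaces of $\CC^d$.

For an $m\times M$ matrix $H$ define the seminorm
\[
|H|_f=\|(H\ten1)Vf\|=\tr(H\gamma_fH^*)^{1/2}.
\]
It satisfies
\begin{equation}\label{eq:seminorm}
|QH|_f\le\|Q\|\,|H|_f,\qquad |H|_f^2\le\beta\|H\|_2^2,\qquad |H|_f^2\le\eta\|H^*H\|_2 .
\end{equation}
The first lemma combines a moment bound of the type in \cite{HT,Buc} with the method of Ahlswede and Winter \cite{AW}.

\begin{lemma}\label{lem:fixed}
If $H$ is an $m\times M$ Gaussian matrix, then $\EE\max_f\big||H|_f-\sqrt m\big|\le3\sqrt L$.
\end{lemma}

\begin{proof}
Put $a_x=\sum_jH_{xj}V_j$ and $T_x=a_x^*a_x$. The $T_x$ are independent and identically distributed, $\EE T_x=1$, and $|H|_f^2=\langle f,\sum_xT_xf\rangle$. We claim that
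\begin{equation}\label{eq:moment}
\|\EE T_x^p\|\le p!\,\tau^{p-1}\qquad(p\ge1).
\end{equation}
By Wick's formula, $\EE T_x^p$ is a sum of $p!$ terms. Each comes from matching the starred with the unstarred letters of the word $V_{i_1}^*V_{j_1}\cdots V_{i_p}^*V_{j_p}$ and summing over one common index for each matched pair.

Give each pair its own auxiliary register $\CC^M$. Replace its right letter by the column $\sum_j\ket j\ten V_j$ or $\sum_j\ket j\ten V_j^*$, as appropriate, and its left letter by the adjoint of that column. Both act as the identity on the other auxiliary registers. This writes the term as a product of $2p$ operators. A pair contributes $\|\sum_jV_j^*V_j\|=1$ to the product of their norms if its right letter is unstarred, and at most $\tau$ otherwise. The last letter of the word is unstarred, which proves \eqref{eq:moment}.

For real $|\theta|\le1/(2\tau)$, summing the exponential series gives
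\[
\EE e^{\theta T_x}\le1+\theta+2\tau\theta^2\le e^{\theta+2\tau\theta^2}.
\]
Applying the Golden--Thompson inequality once for each $x$, we obtain
\[
\EE\tr e^{\theta(\sum_xT_x-m)}\le\dim A_0\cdot e^{2m\tau\theta^2}.
\]
Let $Y=\|\sum_xT_x-m\|$. Using both signs of $\theta$ and Jensen's inequality,
\[
\EE Y\le\frac L{\tau\theta}+2m\tau\theta\qquad\text{for }0<2\tau\theta\le1 .
\]
The choice $2\tau\theta=\min\{1,\sqrt{L/m}\}$ gives $\EE Y\le3\max\{L,\sqrt{mL}\}$. Finally, $\big||H|_f-\sqrt m\big|$ is at most $\sqrt Y$ and at most $Y/\sqrt m$. Use the first bound if $m\le L$ and the second otherwise.
\end{proof}

Put $\ell=8\sqrt L$ and $\kappa=2d\log(9d)$. Call an $m\times M$ matrix $H$ \emph{balanced} if $\big||H|_f-\sqrt m\big|\le\ell$ for every unit vector $f$. The assumption $d\ge256L$ says that $\ell\le\sqrt d/2$.

\begin{lemma}\label{lem:uniform}
Let $d\ge256L$. There is a balanced $d\times M$ matrix $G$ with the following property. For every $1\le m\le d$ and every $m\times d$ matrix $U$ with $UU^*=1$, we can write
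\[
UG=H+\Delta,\qquad H\text{ balanced},\qquad\|\Delta\|_2^2\le\kappa m .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_m$ be the closed set of $m\times M$ matrices $H$ with $\max_f\big||H|_f-\sqrt m\big|\le6\sqrt L$. It has Gaussian measure at least $1/2$, by Lemma \ref{lem:fixed} and Markov's inequality. For each $m$, choose a $d^{-1/2}$-net in operator norm of the admissible $U$, with at most $(1+2\sqrt d)^{2md}\le(9d)^{md}$ points.

If $G$ is Gaussian, then so is $UG$ for each fixed $U$. By \eqref{eq:iso}, the probability that $UG$ is farther than $\sqrt{\kappa m}$ from $\mathcal G_m$, for some $m$ and some net point $U$, is at most
\[
\sum_{m\ge1}(9d)^{md}e^{-\kappa m}=\sum_{m\ge1}(9d)^{-md}<\frac12 .
\]
Fix $G\in\mathcal G_d$ outside this event.

Given any $U$, take a net point $U'$ within distance $d^{-1/2}$. Write $U'G=H'+\Delta$ with $H'\in\mathcal G_m$ and $\|\Delta\|_2^2\le\kappa m$. Since
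\[
|(U-U')G|_f\le d^{-1/2}|G|_f\le2\le2\sqrt L,
\]
the matrix $H=H'+(U-U')G$ is balanced.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:compress}}]
Take $G$ from Lemma \ref{lem:uniform}. Then $|G|_f\ge\sqrt d/2$ for all unit $f$, so $(G\ten1)V$ is injective. Fix $f$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $G\gamma_fG^*$, let $\bar s$ be their mean, and put $t_m=s_m/\bar s\in[0,d]$. Then
\begin{equation}\label{eq:deficit}
\log d-S(\rho_f)=\frac1d\sum_mt_m\log t_m=\frac1d\sum_m(t_m\log t_m-t_m+1).
\end{equation}

i) By Lemma \ref{lem:uniform} and \eqref{eq:seminorm}, every admissible $U$ satisfies
\[
\big||UG|_f-\sqrt m\big|\le\ell+\sqrt{\beta\kappa m}.
\]
Let $U$ select the eigenvectors of the $m$ largest eigenvalues, and then those of the $m$ smallest. In each case $|UG|_f^2$ is the sum of the selected eigenvalues. Hence
\[
\sqrt{s_m}\le1+\frac\ell{\sqrt m}+\sqrt{\beta\kappa},\qquad
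\sqrt{s_{d+1-m}}\ge1-\frac\ell{\sqrt m}-\sqrt{\beta\kappa}.
\]
Squaring the deviations and summing the harmonic series,
\[
h:=\frac1d\sum_m(\sqrt{s_m}-1)^2\le2\beta\kappa+\frac{4\ell^2\log(ed)}d .
\]
Normalizing a vector at most doubles its distance from a given unit vector. Applied to $(\sqrt{s_m/d})_m$, this gives $\frac1d\sum_m(\sqrt{t_m}-1)^2\le4h$.

Put $y=\sqrt t$ and use $\log y\le y-1$. For $t\le1$ we get $t\log t-t+1\le(2y+1)(y-1)^2$. For $t\ge1$,
\[
t\log t-t+1=(y-1)^2\log t+2(2y-1)\log y-y^2+1\le(3+\log t)(y-1)^2 .
\]
So \eqref{eq:deficit} is at most $4h(3+\log d)$, which proves i).

ii) Put $\zeta=(L/d+\eta\sqrt d)\log d$ and $\eps=\zeta^{2/5}$. We must bound \eqref{eq:deficit} by $K\eps\log d$, so we may assume $\eps\le1/2$. Let $U$ select the eigenvectors of $s_1,\dots,s_m$, and write $UG=H+\Delta$ as in Lemma \ref{lem:uniform}.

We discard the few directions in which $\Delta$ is large. Let $Q$ be the spectral projection of $\Delta\Delta^*$ for the interval $[0,\kappa/\eps]$. Since $\tr\Delta\Delta^*\le\kappa m$, we have
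\[
\operatorname{rank}Q\ge(1-\eps)m,\qquad \|\Delta^*Q\Delta\|_2^2\le\frac\kappa\eps\cdot\kappa m .
\]
By \eqref{eq:seminorm}, $|Q\Delta|_f^2\le\eta\kappa\sqrt{m/\eps}$. Also $UG\gamma_fG^*U^*\ge s_m$, and therefore
\begin{align*}
(1-\eps)m\,s_m\le|QUG|_f^2&\le\big(\sqrt m+\ell+|Q\Delta|_f\big)^2\\
&\le(1+\eps)m+2(1+\eps^{-1})\big(\ell^2+\eta\kappa\sqrt{m/\eps}\big).
\end{align*}
It follows that
\[
s_m\le1+4\eps+\frac6\eps\Big(\frac{\ell^2}m+\frac{\eta\kappa}{\sqrt{\eps m}}\Big).
\]
Averaging over $m$ gives
\[
\frac1d\sum_m(s_m-1)_+=O(\eps+\zeta\eps^{-3/2})=O(\eps).
\]
Because $G$ is balanced, $|\sqrt{\bar s}-1|\le\ell/\sqrt d\le\min\{1/2,8\eps\}$. Thus $(t_m-1)_+\le4(s_m-1)_++O(\eps)$. Now use $t\log t\le(1+\log d)(t-1)_+$, valid on $[0,d]$, in \eqref{eq:deficit}.
\end{proof}

\section{Factorial Bounds on Holevo Information}\label{sec:holevo}
We state the general form of the construction in Section \ref{sec:statement}. Its proof, and the choices of parameters, are in Section \ref{sec:proofs}.

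\subsection{One ensemble for every pattern of successes}\label{sec:statement}

\begin{theorem}\label{thm:main}
Let $N,r\ge2$ and $q\ge1$ be integers, put $L=rqN^r\log(4N)$, and let $d\ge256L$. There are a channel $\Phi$ with output dimension $d$ and input dimension at most $d^2(eN)^{rq}$, a permutation invariant state $\si$ on $B_1\cdots B_N$, and a classical-quantum input to $\Phi^{\ten N}$ with the following properties.
\begin{enumerate}
\item[a)] For every $R\subseteq[N]$, with $k=|R|$,
\[
I(X;B_R)=k\log d-S(B_R)_\si\ \ge\
\begin{cases}\log k!&\text{if $r$ is odd},\\ \log k!-k^2/(2d)&\text{if $r$ is even}.\end{cases}
\]
\item[b)] If $r$ is odd, then $\chi(\Phi)\le K(\log d)^2\big(L/d+r!\,d\,q^{-(r+1)/2}\big)$.
\item[c)] If $r=2$, then $\chi(\Phi)\le K(\log d)^{7/5}\big(L/d+\sqrt d/q\big)^{2/5}$.
\end{enumerate}
\end{theorem}

\subsection{The proofs}\label{sec:proofs}
Take $D=Nq$ modes. Put $A_0=F_q^{\ten r}$ and $E=F_{q-1}^{\ten r}$, and let
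\[
V:A_0\to(\CC^D)^{\ten r}\ten E
\]
be the $r$-th tensor power of the inclusion $F_q\subseteq\CC^D\ten F_{q-1}$. Its components are
\[
V_u=q^{-r/2}\,c_{u_1}\ten\dots\ten c_{u_r},\qquad u\in[D]^r .
\]
We have $\sum_uV_uV_u^*=((D-q+1)/q)^r\le N^r$ and $2\dim A_0\le2(eN)^{rq}\le(4N)^{rq}$. So Section \ref{sec:compress} applies with $\tau=N^r$ and the stated $L$.

It remains to bound $\beta$ and $\eta$. For odd $r$ we use the anticommutator argument that Bell \cite{Bell} applied to a conjecture of Yang \cite{Yang}, keeping track of the dependence on $r$.

\begin{lemma}\label{lem:pauli}
If $r=2$, then $\eta\le2\sqrt5/q$. If $r$ is odd, then $\beta\le r!\,q^{-(r+1)/2}$.
\end{lemma}

\begin{proof}
For $r=2$, regard $f\in F_q\ten F_q$ as a state of $2q$ fermions in $\CC^D\oplus\CC^D$. Take $u,u'$ in the first summand and $v,v'$ in the second. Then $c_{u'}^*c_{v'}^*c_vc_u=c_{u'}^*c_u\,c_{v'}^*c_v$, so the corresponding submatrix of $\Gamma$ is $q^2\gamma_f$. By \eqref{eq:chr}, $q^2\|\gamma_f\|_2\le2\sqrt5\,q$.

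For the second claim, given $\xi\in(\CC^D)^{\ten t}$ put $c(\xi)=\sum_u\xi_u\,c_{u_1}\ten\dots\ten c_{u_t}$. Let $\Lambda_t$ be the maximum of $\|c(\xi)f\|^2$ over unit vectors $\xi$ and $f\in F_q^{\ten t}$, with $\Lambda_0=1$. Then $\beta=q^{-r}\Lambda_r$.

Separating the first index, write $c(\xi)=\sum_{v\in[D]}c_v\ten c(\xi_v)$. The Cauchy--Schwarz inequality gives
\[
\|c(\xi)f\|\le\sqrt{\Lambda_{t-1}}\sum_v\|\xi_v\|\,\|(c_v\ten1)f\|\le\sqrt{q\Lambda_{t-1}} ,
\]
so $\Lambda_t\le q\Lambda_{t-1}$.

For odd degree there is a better estimate. Let $\xi\in(\CC^D)^{\ten r}$. Substituting $c_uc_v^*=\delta_{uv}-c_v^*c_u$ in each tensor factor,
\[
0\le c(\xi)c(\xi)^*=\sum_{J\subseteq[r]}(-1)^{|J|}\sum_{w\in[D]^{J^c}}c_J(\xi_w)^*c_J(\xi_w).
\]
Here $\xi_w$ is obtained by fixing the indices outside $J$ to be $w$, and $c_J(\xi_w)$ acts on the factors in $J$. If $r$ is odd, the term $J=[r]$ is $-c(\xi)^*c(\xi)$. Move it to the left, drop the other negative terms, and use $\sum_w\|\xi_w\|^2=\|\xi\|^2$. This yields
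\[
\Lambda_r\le\sum_{t<r,\ t\text{ even}}\binom rt\Lambda_t\qquad(r\text{ odd}).
\]
In particular $\Lambda_1\le1$. We prove $\Lambda_r\le r!\,q^{(r-1)/2}$ by induction on odd $r$. For $r\ge3$, the induction hypothesis gives $\Lambda_t\le(t-1)!\,q^{t/2}$ for even $t$ with $2\le t<r$. Hence
\[
\frac{\Lambda_r}{r!\,q^{(r-1)/2}}\le\frac1{r!}+\sum_{t=2,4,\dots,r-1}\frac1{t\,(r-t)!}\le\frac16+\frac{\sinh1}2<1 .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Take $G$ from Theorem \ref{thm:compress}. Put $V_G=(G\ten1)V$, and let $A\subseteq\CC^d\ten E$ be its range, with the inner product of $\CC^d\ten E$. Let $\Psi$ be the channel with input space $A$ that traces out $E$. Note that $G$ serves only to define the subspace $A$, and that $\Psi$ is trace preserving. Its outputs on pure inputs are exactly the states $\rho_f$.

Let $W_z$, $z\in[d^2]$, be the Weyl unitaries on $\CC^d$, so that $d^{-2}\sum_zW_z\rho W_z^*=1/d$ for all states $\rho$. Following \cite{Shor}, define a channel with input space $\CC^{d^2}\ten A$ by
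\[
\Phi(\rho)=\sum_zW_z\,\Psi\big(\bra z\rho\ket z\big)\,W_z^* .
\]
Each output of $\Phi$ is a mixture of unitary conjugates of states $\rho_f$. By concavity of the entropy, $\chi(\Phi)\le\log d-\min_fS(\rho_f)$. Parts b) and c) now follow from Theorem \ref{thm:compress} and Lemma \ref{lem:pauli}.

For a), let $\omega$ be a unit vector spanning $\bigwedge^D\CC^D$. Divide its $D=Nq$ tensor factors into $N$ blocks of length $q$. It is antisymmetric within each block, so $\omega\in F_q^{\ten N}$ and $\Omega=\omega^{\ten r}\in A_0^{\ten N}$.

The vector $V^{\ten N}\Omega$ is the same tensor with its factors regrouped. Exchanging the output spaces $(\CC^D)^{\ten r}$ of two uses, and leaving their environments in place, performs one transposition in each copy of $\omega$. It therefore multiplies $V^{\ten N}\Omega$ by $(-1)^r$. Since $G^{\ten N}$ intertwines permutations of the outputs, $V_G^{\ten N}\Omega\in A^{\ten N}$ has the same property. This vector is nonzero because $V_G$ is injective. Let $\Omega'$ be its normalization, and put
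\[
\si=\Psi^{\ten N}(\ket{\Omega'}\bra{\Omega'}).
\]
Every marginal of $\si$ is supported on the antisymmetric subspace if $r$ is odd, and on the symmetric subspace if $r$ is even. In particular $\si$ is permutation invariant. For $k$ outputs, the dimensions of these subspaces are
\[
\binom dk\le\frac{d^k}{k!},\qquad\binom{d+k-1}k\le\frac{d^k}{k!}\,e^{k^2/(2d)},
\]
and their logarithms bound $S(B_R)_\si$.

Let $X=(z_1,\dots,z_N)$ be uniformly distributed, and send $\ket{z_1\cdots z_N}\ten\Omega'$. Given $X$, the state on $B_R$ is a unitary conjugate of the marginal of $\si$. Its average over $X$ is maximally mixed. Hence $I(X;B_R)=k\log d-S(B_R)_\si$.
\end{proof}

Restricting this ensemble to the first $n$ uses, \eqref{eq:average} shows that the lower bounds in a) also hold for $\chi(Z^n_k(\Phi))$ whenever $k\le n\le N$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:herald}}]
Take $r=2$ and $q=\lceil d^{3/4}/N\rceil$. Since $4N\le d$,
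\[
\frac Ld\le\frac{4N\log d}{d^{1/4}},\qquad\frac{\sqrt d}q\le\frac N{d^{1/4}} .
\]
If $d\ge256L$, apply Theorem \ref{thm:main} a) and c). Otherwise the claimed bound on $\chi(\Phi)$ exceeds $\log d$ for a suitable $K$, and the identity channel on $\CC^d$ has the required properties.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:threshold}}]
Put $s=\sqrt{\log N\log d}$, so that $s\le\log d$. Let $r$ be the least odd integer with $r\ge2(\log d)/s$. Then $3\le r\le4(\log d)/s$. Take $q=\lceil r^2d^{4/r}\rceil$. These choices give
\[
r!\,q^{-(r+1)/2}\le d^{-2},\qquad N^r\le e^{4s},\qquad d^{4/r}\le e^{2s},
\]
and hence $L\le2r^3\log(4N)\,e^{6s}$. As $s\ge\sqrt{\log2\,\log d}$, constants and fixed powers of $\log d$ are at most $e^{O(s)}$.

If $d\ge256L$, Theorem \ref{thm:main} a) and b) give the two displayed bounds. Otherwise $e^{Ks}/d\ge\log d$ for a suitable $K$, and the identity channel again suffices.

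Finally let $N=2$. Since $\chi(\Phi^{\ten2})\ge\log2$, \eqref{eq:average} gives $\chi(Z_\la(\Phi)^{\ten2})\ge\la^2\log2$. In the stated range $\la\ge3\chi(\Phi)$, so this exceeds $2\la\chi(\Phi)=2\chi(Z_\la(\Phi))$.
\end{proof}

\begin{rem}
The exponent $-1$ in Theorem \ref{thm:threshold} is optimal for this construction. If two outputs are antisymmetric, measuring one of them in a basis leaves the other in an output state of rank at most $d-1$. Its Weyl conjugates show that $\chi(\Phi)\ge\log\frac d{d-1}\ge\frac1d$.
\end{rem}

\section{Capacity After Composition with Erasure}\label{sec:erasure}
The ensemble of Theorem \ref{thm:main} does not depend on the number of successes, so we can average over that number directly.

\begin{proof}[{\bf Proof of Theorem \ref{thm:erasure}}]
Let $N=\lfloor d^{1/4}(\log d)^{-7}\rfloor$, $r=2$ and $q=\lceil d^{3/4}/N\rceil$. For large $d$ we have $N\ge2$ and $d\ge256L$, so Theorem \ref{thm:main} applies. As in Theorem \ref{thm:herald},
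\[
\chi(\Phi)\le K(\log d)^{9/5-14/5}=K/\log d .
\]
The logarithm of the input dimension is at most $2\log d+2q\log(eN)=O(\sqrt d\,\log^8d)$.

For $1\le k\le N$ we have $\log k!\ge k\log k-k+1$ and $k^2/(2d)\le1$. Therefore
\begin{equation}\label{eq:klogk}
I(X;B_R)\ge|R|\log|R|-|R|\qquad\text{for all }R\subseteq[N],
\end{equation}
with $0\log0=0$. For $R\sim\la$ the mean of $|R|$ is $\la N$. By \eqref{eq:average} and Jensen's inequality,
\[
C^{PS}_\la(\Phi)\ge\frac{\chi(Z_\la(\Phi)^{\ten N})}{\la N}\ge\log(\la N)-1 .
\]
The theorem follows from $N\ge\frac12d^{1/4}(\log d)^{-7}$.
\end{proof}

\begin{rem}
Much of the effect remains if the loss is not heralded. Discarding the classical flag lowers the capacity by at most its entropy, which is at most $\la\log(e/\la)$. For the channel of Theorem \ref{thm:erasure}, the mixture $\la\Phi+(1-\la)\Theta$ thus has Holevo information at most $K\la/\log d$ and capacity at least $\la\big(\frac14\log d-2\log\frac1\la-7\log\log d-3\big)$.
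\end{rem}

\section{Other Applications}\label{sec:other}
In this section $d$ is large, and the channel $\Phi$, the number $N=d^{1/4-o(1)}$ and the ensemble are those of Section \ref{sec:erasure}.

\subsection{Many groups enhancing one output}
A monogamy principle would say that disjoint groups of outputs must divide between them the benefit that they bring to a given output. Here each group provides a large benefit on its own.

\begin{cor}\label{cor:polygamy}
We have $I(X;B_1)\le K/\log d$, while for every $R\subseteq\{2,\dots,N\}$,
\[
I(X;B_1|B_R)\ge\log(|R|+1)-1 .
\]
\end{cor}

\begin{proof}
The first bound holds because $I(X;B_1)\le\chi(\Phi)$. By permutation invariance, $g(k)=I(X;B_R)=k\log d-S(B_R)_\si$ depends only on $k=|R|$. Strong subadditivity shows that $g$ is convex, and $g(0)=0$. Hence
\[
I(X;B_1|B_R)=g(k+1)-g(k)\ge\frac{g(k+1)}{k+1},
\]
and \eqref{eq:klogk} finishes the proof.
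\end{proof}

For example, the other outputs contain $d^{1/8-o(1)}$ disjoint groups of size $\lfloor d^{1/8}\rfloor$. Any one of them raises the information in $B_1$ from $o(1)$ to at least $\frac18\log d-1$. Yet for each signal state, the squashed entanglement between $B_1$ and such a group is at most $d^{-1/8+o(1)}$, by symmetry and monogamy \cite{KW}.

\subsection{The entangled blocksize needed for capacity}
Das showed that the capacity need not be attained at any finite blocksize, and noted that this leaves the speed of convergence undetermined \cite{Das}. We show that the convergence can be very slow. The upper bound that we need is an explicit form of the small-block estimate in \cite[Section 6.1]{GJL}.

\begin{prop}\label{prop:block}
For every channel $\Phi'$ with output dimension $d$, every $n\ge1$ and $0<\la\le1$,
\[
\frac{\chi(Z_\la(\Phi')^{\ten n})}{\la n}\le\chi(\Phi')+(n-1)\la\log d .
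\]
\end{prop}

\begin{proof}
We have $I(X;B_R)\le\chi(\Phi')$ if $|R|=1$, and $I(X;B_R)\le|R|\log d$ always. In every case, therefore,
\[
I(X;B_R)\le|R|\,\chi(\Phi')+|R|(|R|-1)\log d .
\]
Take expectations in \eqref{eq:average}.
\end{proof}

\begin{cor}
Fix $0<\alpha<1/4$ and put $\mathcal Z=Z_\la(\Phi)$ with $\la=d^{-\alpha}$. There is a constant $K_\alpha$ such that, for all large $d$ and all $n$,
\[
\frac1n\chi(\mathcal Z^{\ten n})\le K_\alpha\Big(\frac n{d^\alpha}+\frac1{\log^2d}\Big)\,C(\mathcal Z).
\]
\end{cor}

\begin{proof}
Theorem \ref{thm:erasure} gives $C(\mathcal Z)\ge\frac12(\frac14-\alpha)\la\log d$ for large $d$. Compare with Proposition \ref{prop:block}, using $\chi(\Phi)\le K/\log d$.
\end{proof}

To reach any fixed fraction of the capacity of $\mathcal Z$, one must therefore use entangled blocks of length at least a constant times $d^\alpha$. This is exponential in the number of output qubits.

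\section{Discussion and Conclusion}\label{sec:discussion}
A maximally entangled pair ties a channel use to one partner. Exchange symmetry ties it to all other uses at once and is inherited by every subset of them. Random compression removes almost all of the one-use Holevo information and leaves this symmetry intact. The resulting superadditivity is of order $\log d$ even when the squashed entanglement between the outputs involved is polynomially small.

Two questions remain. First, we do not know whether the constant $1/4$ is optimal. It comes from the requirement $qN^2\ll d\ll q^2$ in Theorem \ref{thm:main}. For $\la=d^{-\alpha}$ with $1/4\le\alpha<1$, we have proved strict superadditivity but not a gain of order $\log d$ per success.

Second, the channel of Theorem \ref{thm:erasure} has about $\sqrt d$ input qubits. Our results concern bounds in terms of the output dimension, which is the parameter in \eqref{eq:gjl}. They do not exclude a monogamy bound in which $\log d$ is replaced by the number of input qubits.

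\begin{thebibliography}{99}
\bibitem{Hol} A. S. Holevo, The capacity of the quantum channel with general signal states, IEEE Trans. Inf. Theory 44 (1998), 269.
\bibitem{SW} B. Schumacher and M. D. Westmoreland, Sending classical information via noisy quantum channels, Phys. Rev. A 56 (1997), 131.
\bibitem{Has} M. B. Hastings, Superadditivity of communication capacity using entangled inputs, Nature Physics 5 (2009), 255.
\bibitem{BCN} S. T. Belinschi, B. Collins and I. Nechita, Almost one bit violation for the additivity of the minimum output entropy, Commun. Math. Phys. 341 (2016), 885.
\bibitem{Wang} J. Wang, Unbounded Holevo additivity gaps in finite dimensions, arXiv:2609.18222.
\bibitem{SG} L. Shou and A. V. Gorshkov, A constructive violation of additivity of minimum output von Neumann entropy, arXiv:2609.23946.
\bibitem{GJL} L. Gao, M. Junge and N. LaRacuente, Heralded channel Holevo superadditivity bounds from entanglement monogamy, arXiv:1703.04925.
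\bibitem{CSW} M. Christandl, N. Schuch and A. Winter, Entanglement of the antisymmetric state, Commun. Math. Phys. 311 (2012), 397.
\bibitem{Lan} C. Lancien, S. Di Martino, M. Huber, M. Piani, G. Adesso and A. Winter, Should entanglement measures be monogamous or faithful?, Phys. Rev. Lett. 117 (2016), 060501.
\bibitem{GHP} A. Grudka, M. Horodecki and {\L}. Pankowski, Constructive counterexamples to the additivity of the minimum output R\'enyi entropy of quantum channels for all $p>2$, J. Phys. A 43 (2010), 425304.
\bibitem{ASW} G. Aubrun, S. Szarek and E. Werner, Hastings's additivity counterexample via Dvoretzky's theorem, Commun. Math. Phys. 305 (2011), 85.
\bibitem{Shor} P. W. Shor, Equivalence of additivity questions in quantum information theory, Commun. Math. Phys. 246 (2004), 453.
\bibitem{Salek} F. Salek, A.-R. Negari, G. Smith, J. Eisert and D. Leung, Nonadditivity in fermionic quantum Shannon theory, arXiv:2610.06758.
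\bibitem{Chr} M. R. Christiansen, Hilbert--Schmidt estimates for fermionic 2-body operators, Commun. Math. Phys. 405 (2024), arXiv:2305.00834.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, Random matrices and $K$-theory for exact $C^*$-algebras, Doc. Math. 4 (1999), 341.
\bibitem{Buc} A. Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. 319 (2001), 1.
\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inf. Theory 48 (2002), 569.
\bibitem{Bell} J. S. Bell, On a conjecture of C. N. Yang, Phys. Lett. 2 (1962), 116.
\bibitem{Yang} C. N. Yang, Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors, Rev. Mod. Phys. 34 (1962), 694.
\bibitem{KW} M. Koashi and A. Winter, Monogamy of quantum entanglement and other correlations, Phys. Rev. A 69 (2004), 022309.
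\bibitem{Das} S. Das, Classical capacity of quantum channels: Optimal signals and regularization, arXiv:2612.29236.
\end{thebibliography}

\end{document}
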